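\documentclass{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LC}{\mathrm{LC}}

\title{On the Limits of Shuffling under Local R\'enyi Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Girgis, Data, Diggavi, Suresh and Kairouz bounded the R\'enyi differential
privacy (RDP) of the shuffle model for pure local randomizers. They asked what
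can be guaranteed when the local randomizer satisfies only RDP. We answer this
question with matching lower and upper bounds. Suppose that $n$ clients use a
common discrete randomizer that is $(\alpha,\eps_0)$-RDP between adjacent data
points, and that the adjacency graph has diameter $\Delta$. The usual local
model has $\Delta=1$, removal (zero-out) privacy has $\Delta=2$, and
record-level privacy with $k$ records per client has $\Delta=k$.

If $\Delta\ge2$, then in the worst case shuffling gives \emph{no amplification
at order $\alpha$}, for any $n$. At orders $1<\lambda<\alpha$, and at
$\lambda=\alpha$ if $\Delta=1$, the worst-case RDP for fixed $\eps_0$ is
$\Theta(n^{-\min\{1,\sigma\}})$, with an explicit exponent
$\sigma(\alpha,\lambda,\Delta)$. Under removal privacy, for example, the rate
$1/n$ requires $\alpha\ge2+\sqrt2$. Above a threshold on $n$, our bounds match
up to factors independent of $\eps_0$. When $\sigma<1$, we also find the exact
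leading constant for complete and for bipartite adjacency graphs.
\end{abstract}

\section{Introduction}\label{sec:intro}

In the shuffle model \cite{EFM19,CSU19,BBGN19}, each of $n$ clients randomizes
its data, and the server sees only the multiset of messages. If the randomizer
satisfies pure $\eps_0$-local differential privacy (LDP) and $n$ is large, this
multiset is much more private than a single message. Learning algorithms use
many rounds, so it is convenient to express the gain in terms of R\'enyi
differential privacy (RDP) \cite{Mir17}, which adds up over rounds. Girgis et
al.\ \cite{GDD21} proved an RDP bound of $O(\lambda(e^{\eps_0}-1)^2/n)$ at order
$\lambda$ for large $n$. For $\eps_0>1$, Feldman, McMillan and Talwar
\cite{FMT23} improved it to the optimal $O(\lambda e^{\eps_0}/n)$.

These results have a R\'enyi conclusion but a pure hypothesis. A client who adds
discrete Gaussian noise \cite{CKS20}, or who runs a private learning algorithm
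locally, typically has an RDP guarantee and no pure one. Moreover, the guarantee
often compares only \emph{adjacent} inputs, such as a data point and a null
value, or two local datasets that differ in one record. Girgis et al.\ end their
paper by asking for a guarantee that starts from local RDP. We study the sharp
form of their question:
\begin{quote}
\emph{If the randomizer is known only to be $(\alpha,\eps_0)$-RDP, what is the
best RDP guarantee that holds after shuffling?}
\end{quote}

The answer depends on the diameter $\Delta$ of the adjacency graph. Define
$\gamma\in(1,\alpha]$ by $1-1/\gamma=(1-1/\alpha)^\Delta$. For fixed
$\eps_0>0$, we show that the worst-case RDP over discrete randomizers is
\begin{equation}\label{eq:summary}
\eps_n^*(\lambda)=
\begin{cases}
\Theta\big(n^{-\min\{1,\,\gamma-1\}}\big) & \text{if }1<\lambda\le\gamma,\\[2pt]
\Theta\Big(n^{-\min\left\{1,\,(\gamma-1)\frac{\alpha-\lambda}{\alpha-\gamma}\right\}}\Big)
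   & \text{if }\gamma<\lambda<\alpha,\\[2pt]
\eps_0 & \text{if }\lambda=\alpha\text{ and }\Delta\ge2,\\
\infty & \text{if }\lambda>\alpha.
\end{cases}
\end{equation}
Under pure LDP, restricting the adjacency at worst replaces $\eps_0$ by
$\Delta\eps_0$, and the rate stays $1/n$. Under local RDP it changes the power
of $n$, and it can remove the amplification completely. For $\Delta=1$ and
$\alpha\ge2$, on the other hand, the optimal pure bound $O(e^{\eps_0}/n)$
survives at each fixed order $\lambda\le\alpha$, provided
$n\ge C(1+\eps_0)e^{\eps_0}$.

The two sides of \eqref{eq:summary} use different ideas.
\begin{itemize}
\item The lower bounds come from a one-bit randomizer. The probability of
sending $1$ falls doubly exponentially along a geodesic of the graph. We put the
differing client at one end and everyone else at the other. The crowd then
almost never sends the message that the client needs to hide.
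\item For the upper bounds, the clients' output distributions need not share a
mixture component of appreciable weight. We instead let the differing client's
message \emph{displace} that of a random other client, and hide the displaced
message in a second group of clients. This bounds the privacy of a large crowd
in terms of the privacy of a smaller one, and the resulting recursion is a
contraction.
\end{itemize}

\subsection*{Related Work}

\paragraph{Pure local randomizers:} The standard analyses decompose each output
distribution into a mixture, using either a privacy blanket \cite{BBGN19} or
clones of the differing client \cite{FMT21,GDD21,FMT23}. Under local RDP the
weight of such a component can be arbitrarily small. Sharp asymptotics for a
fixed finite channel are given in \cite{Shv26}. Removal LDP was introduced in
\cite{EFM20}, and adjacency in a graph is a case of metric privacy
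\cite{CABP13}.

\paragraph{Beyond pure LDP:} Approximate LDP is treated in \cite{FMT21}, with a
conclusion in approximate DP, which gives no R\'enyi bound. Takagi and Liew
\cite{TL26} give $(\eps,\delta)$ asymptotics for a fixed randomizer that has a
blanket and finite moments of all orders. Liew and Takahashi \cite{LT22} compute
the R\'enyi divergence of the shuffled Gaussian mechanism on one pair of
datasets. The closest result that we know under a R\'enyi-type hypothesis is due
to Han and Niles-Weed \cite[Theorem~1.6]{HN24}, and corresponds to $\Delta=1$,
$\alpha=2$. It bounds the squared total variation distance by $O(1/n)$, with a
constant exponential in the $\chi^2$ capacity of the randomizer. That capacity
can be of order $e^{\eps_0}$. In the same setting we bound the $\chi^2$
divergence itself by $O(e^{\eps_0}/n)$, for $n$ as above. We are not aware of
earlier general RDP amplification bounds from local RDP, or of the obstructions
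in \eqref{eq:summary}.

\paragraph{Techniques that we build on:} Lemma~\ref{lem:chain} is an iterated
weak triangle inequality \cite{Mir17}. Likelihood ratios of shuffled outputs are
written as sums of independent variables in \cite{BBGN19,GDD21}, for an
identically distributed crowd. Measuring a difference of two distributions
against a third goes back to \cite{WBK19}. The telescoping in
Section~\ref{sec:constants} adapts the view of shuffling as a sequence of
subsampling steps \cite{EFM19,FS25}.

\subsection*{Paper Organization}
Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the
results, and Section~\ref{sec:numerics} evaluates them in examples.
Sections~\ref{sec:reduction} and \ref{sec:recursion} prove the two ingredients
of the upper bounds, which Section~\ref{sec:upper} puts together.
Section~\ref{sec:lower} proves the lower bounds and depends only on
Sections~\ref{sec:prelim} and \ref{sec:main}. The remaining details are in the
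appendices.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Privacy Definitions}
For distributions $P,Q$ on a countable set and $\lambda>1$, let
\[
H_\lambda(P\|Q)=\sum_yP(y)^\lambda Q(y)^{1-\lambda},\qquad
D_\lambda(P\|Q)=\frac{1}{\lambda-1}\log H_\lambda(P\|Q).
\]
The divergence $D_\lambda$ is nondecreasing in $\lambda$ and does not increase
under post-processing \cite{vEH14}.

Let $G$ be a connected undirected graph on the data domain $\cX$, with finite
diameter $\Delta\ge1$. A discrete randomizer $\cR$ assigns to each $d\in\cX$ a
distribution $p_d$ on a countable set.

\begin{defn}[Local RDP]
Let $1<\alpha<\infty$ and $\eps_0>0$. We say that $\cR$ is
$(\alpha,\eps_0)$-RDP on $G$ if $D_\alpha(p_d\|p_{d'})\le\eps_0$ for every
ordered pair of adjacent points $d,d'$.
\end{defn}

The complete graph gives the usual local model. A star whose center is a null
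value $\bot$, with at least two leaves, gives removal privacy. The Hamming graph
on $k$-tuples gives record-level privacy. Since $G$ is connected, all the $p_d$
have the same support, and we discard the other outputs.

\subsection{Problem Formulation}
For $\cD=(d_1,\dots,d_n)$, let $\cM(\cD)$ be the law of the histogram of
independent messages drawn from $p_{d_1},\dots,p_{d_n}$. We write $\cD\sim\cD'$
if the datasets differ in one entry, say the last, and $d_n,d_n'$ are adjacent
in $G$. Our object of study is
\[
\eps_n^*(\lambda)=\sup_{\cR}\ \sup_{\cD\sim\cD'}
D_\lambda(\cM(\cD)\|\cM(\cD')),\qquad
\cE_n(\lambda)=e^{(\lambda-1)\eps_n^*(\lambda)}-1,
\]
where $\cR$ ranges over the discrete randomizers that are $(\alpha,\eps_0)$-RDP
on $G$. We call an order $\lambda$ \emph{amplifiable} if $1<\lambda<\alpha$, or
if $\lambda=\alpha$ and $\Delta=1$. Table~\ref{tab:notation} defines the derived
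parameters. Unless stated otherwise, $c$ and $C$ are positive constants that
depend only on $\alpha,\lambda,\Delta$, and they may change from line to line.

\begin{table}[ht]
\centering
\begin{tabular}{ll}
\toprule
Symbol & Definition\\
\midrule
$\kappa$ & $e^{(\alpha-1)\eps_0}-1$, so that local RDP reads $H_\alpha\le1+\kappa$\\
$\gamma_j$, $\gamma$ & $1-1/\gamma_j=(1-1/\alpha)^j$ for $j\ge1$, and $\gamma=\gamma_\Delta$\\
$K$ & $(1+\kappa)^{1/(\gamma-1)}$, which is $e^{\eps_0}$ when $\Delta=1$\\
$\tau$ & $1$ if $\lambda\le\gamma$, and $(\alpha-\lambda)/(\alpha-\gamma)$ if $\gamma<\lambda<\alpha$\\
$\sigma$ & $\tau(\gamma-1)$\\
\bottomrule
\end{tabular}
\caption{Derived parameters. If $\gamma<\lambda<\alpha$, then
$\lambda=\tau\gamma+(1-\tau)\alpha$.}\label{tab:notation}
\end{table}

\subsection{Basic Inequalities}
Put $\psi(x,y)=x^\lambda y^{1-\lambda}$ and
$\phi(x,y)=\psi(x,y)-\lambda x+(\lambda-1)y$. The function $\phi$ is
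nonnegative, jointly convex and homogeneous of degree one. Hence, for disjoint
events $\Omega_j$,
\begin{equation}\label{eq:events}
H_\lambda(P\|Q)-1=\sum_y\phi(P(y),Q(y))\ge\sum_j\phi(P(\Omega_j),Q(\Omega_j)).
\end{equation}
Taylor's formula in $x$ gives
\begin{equation}\label{eq:taylor}
\phi(x,y)=\lambda(\lambda-1)(x-y)^2y^{1-\lambda}
\int_0^1(1-s)\big(y+s(x-y)\big)^{\lambda-2}\,ds.
\end{equation}
By homogeneity and the behavior of $\phi(x,1)$ at $x=0$, $1$ and $\infty$,
\begin{equation}\label{eq:compare}
\phi\ge c\,\frac{(x-y)^2}{x+y},\qquad
c\,\psi\le\phi\le\psi\ \text{ if }x\ge2y,\qquad
\phi\le C_R\min\Big\{\frac{(x-y)^2}{y},|x-y|\Big\}\ \text{ if }x\le Ry.
\end{equation}

\begin{lemma}[Distant Data Points]\label{lem:chain}
If $\cR$ is $(\alpha,\eps_0)$-RDP on $G$ and $d,d'$ are at distance at most $j$,
where $j\ge1$, then $H_{\gamma_j}(p_d\|p_{d'})\le1+\kappa$. In particular,
$H_\gamma(p_d\|p_{d'})\le1+\kappa=K^{\gamma-1}$ for all $d,d'$.
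\end{lemma}
\begin{proof}
The case $j=1$ is the definition. Let $t=\gamma_j/(\gamma_j+\alpha-1)$. Then
$\alpha t=\gamma_{j+1}$ and $(1-\alpha)t+\gamma_j(1-t)=0$. H\"older's inequality
therefore gives
$H_{\gamma_{j+1}}(P\|P'')\le H_\alpha(P\|P')^tH_{\gamma_j}(P'\|P'')^{1-t}$.
Now use induction along a path, allowing consecutive vertices to be equal.
\end{proof}

\section{Main Results}\label{sec:main}

All results in this section hold for any connected $G$ of finite diameter, any
$1<\alpha<\infty$ and any $\eps_0>0$, unless a restriction is stated.

\subsection{Lower Bounds}

\begin{theorem}[No Amplification]\label{thm:none}
For every $n\ge1$ and $\lambda>\alpha$, we have $\eps_n^*(\lambda)=\infty$. If
$\Delta\ge2$, then $\eps_n^*(\alpha)=\eps_0$ for every $n\ge1$.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\lambda$ be amplifiable. For every $n\ge K$,
\begin{equation}\label{eq:lower}
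\cE_n(\lambda)\ge c\left(\frac{K-1}{n}+\frac{\kappa}{n^\sigma}\right).
\end{equation}
Moreover, for every $n\ge1$,
\begin{equation}\label{eq:small}
\eps_n^*(\lambda)\ge\eps_0-C(1+n/K).
\end{equation}
\end{theorem}
Both theorems are proved in Section~\ref{sec:lower}, using randomizers that
output one bit.

\begin{remark}[Scope of the Lower Bounds]
The randomizer in these proofs may depend on $n$. The theorems limit every
guarantee that is a function of $G,\alpha,\eps_0,\lambda,n$ alone. A randomizer
about which more is known, such as its RDP at all orders, can do better.
\end{remark}

\subsection{Upper Bound and Exact Constants}

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
Let $\lambda$ be amplifiable. For every $n\ge CK\log(2K)$,
\[
\cE_n(\lambda)\le C\left(\frac{K-1}{n}+\frac{\kappa}{n^\sigma}\right).
\]
\end{theorem}
The proof is outlined in Section~\ref{sec:sketch} and completed in
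Section~\ref{sec:upper-proof}. Theorems~\ref{thm:none}--\ref{thm:upper} imply
\eqref{eq:summary}. Note that $\log K$ is a constant multiple of $\eps_0$. So,
for large $\eps_0$, \eqref{eq:small} shows that the condition on $n$ cannot be
weakened by more than a constant factor when $\lambda\le\gamma$.

When the rate is slower than $1/n$, we can identify the leading constant. Define
\[
c_*=\sup_{b>0}\frac{b^{\lambda-1-\sigma}}{(1+b)^{\lambda-1}}
=\frac{\sigma^\sigma(\lambda-1-\sigma)^{\lambda-1-\sigma}}{(\lambda-1)^{\lambda-1}},
\qquad
c_+=\sup_{a>0}\frac{\phi(1+a,1)}{a^\gamma},\qquad
c_-=\sup_{a>0}\frac{\phi(1,1+a)}{a^\gamma}.
\]
We use $c_*$ for $\gamma<\lambda<\alpha$. We use $c_\pm$ for
$\lambda\le\gamma<2$, where they are finite. Comparing second derivatives in $a$
shows that $\phi(1,1+a)\le\phi(1+a,1)$, so $c_-\le c_+$.

\begin{theorem}[Exact Constants]\label{thm:exact}
Fix $\eps_0$ and an amplifiable $\lambda$ with $\sigma<1$, and let $n\to\infty$.
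\begin{enumerate}
\item If $\lambda>\gamma$, then $n^\sigma\cE_n(\lambda)\to c_*\kappa$.
\item If $\lambda\le\gamma$, then every limit point of $n^\sigma\cE_n(\lambda)$
lies in $[c_+\kappa,(c_++c_-)\kappa]$. The limit is $c_+\kappa$ if $G$ is
bipartite. It is $(c_++c_-)\kappa$ if $G$ is complete and has at least three
vertices.
\end{enumerate}
\end{theorem}
Sections~\ref{sec:constants} and \ref{sec:lower-exact} prove the two directions.
The next corollary, proved in Appendix~\ref{app:cor}, restates the bounds in
terms of resources. Its second part shows that the slow rates at orders
$\lambda\le\gamma$ are not an artifact of R\'enyi accounting.

\begin{corollary}[Clients and Rounds]\label{cor:resources}
\leavevmode
\begin{enumerate}
\item Let $\lambda$ be amplifiable and $\eps_0\ge C$. The least $n$ with
$\eps_n^*(\lambda)\le1$ is $\Theta(K\log K+\kappa^{1/\sigma})$, with constants
independent of $\eps_0$.
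\item Fix $\eps_0$, $\eps\ge0$ and $\delta\in(0,1)$. Let $T_n$ be the largest
$T$ such that every adaptive composition of $T$ freshly shuffled rounds, each
with a discrete randomizer that is $(\alpha,\eps_0)$-RDP on $G$, is
$(\eps,\delta)$-DP. Then $T_n=\Theta(n^{\min\{1,\gamma-1\}})$ as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}[The Bound of Girgis et al.]
Restricted adjacency also explains the factor $e^{2\eps_0}$ in \cite{GDD21}. The
proof of their Theorem~1 compares output distributions only with $p_{d_n'}$. It
therefore applies to pure removal LDP when $d_n'=\bot$. With their Remark~3, it
gives $\limsup_n nD_\lambda(\cM(\cD)\|\cM(\cD'))\le
\frac\lambda2(e^{\eps_0}-1)^2$ for integers $\lambda\ge2$. The following
example, verified in Appendix~\ref{app:cor}, shows that this is nearly the best
bound that those comparisons allow.
\end{remark}

\begin{proposition}\label{prop:pure}
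For every $\eps_0>0$ there is a randomizer with three outputs that satisfies
$e^{-\eps_0}\le p_d/p_\bot\le e^{\eps_0}$ for all $d$, and there are neighboring
datasets with $d_n'=\bot$, such that for every $\lambda>1$,
\[
\lim_{n\to\infty}nD_\lambda(\cM(\cD)\|\cM(\cD'))
=\frac\lambda2(e^{\eps_0}-1)^2\big(1-e^{-2\eps_0}+e^{-3\eps_0}\big)
\ge\frac{23}{27}\cdot\frac\lambda2(e^{\eps_0}-1)^2.
\]
\end{proposition}

\subsection{Proof Sketch of Theorem~\ref{thm:upper}}\label{sec:sketch}
The first step replaces the shuffle by a weighted sum of independent variables.
Let $\cD,\cD'$ differ in the last entry, where $d_n,d_n'$ need not be adjacent.
Write $q_i=p_{d_i}$ for $i<n$, $p=p_{d_n}$ and $p'=p_{d_n'}$. Let $n-1=m+k$ with
$m\ge1$ and $k\ge0$. For a distribution $s$, let $N_s$ be the law of the
histogram of independent messages from $q_{m+1},\dots,q_{m+k}$ and $s$. Draw
$Z\sim N_{p'}$ and $Y_i\sim q_i$ for $i\le m$, all independently, and set
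\[
W_i=\frac{N_{q_i}(Z)}{N_{p'}(Z)},\qquad
A_i=\frac{p(Y_i)}{q_i(Y_i)},\qquad
B_i=\frac{p'(Y_i)}{q_i(Y_i)}.
\]
Finally, let $L=\cM(\cD)(h)/\cM(\cD')(h)$ with $h\sim\cM(\cD')$.

\begin{theorem}[Reduction by Displacement]\label{thm:reduction}
For every convex function $F:\mathbb R\to[0,\infty)$,
\begin{equation}\label{eq:red1}
\E F(L-1)\le\E F\Big(\frac1m\sum_{i=1}^mW_i(A_i-B_i)\Big).
\end{equation}
Also,
\begin{equation}\label{eq:red2}
H_\lambda(\cM(\cD)\|\cM(\cD'))-1\le
\E\,\phi\Big(\frac1m\sum_{i=1}^mW_iA_i,\ \frac1m\sum_{i=1}^mW_iB_i\Big).
\end{equation}
\end{theorem}

Each weight $W_i$ is itself a likelihood ratio for a shuffle with $k$ other
clients. Thus \eqref{eq:red1} is a recursion, and the second step solves it.
From now on, let
\[
\rho=\max\{2,2\gamma-2\},\qquad
F(x)=\int_0^{|x|}\min\{s^{\rho-1},s^{\gamma-1}\}\,ds.
\]
For a given randomizer, let $f_k$ be the supremum of $\E F(L-1)$ over all pairs
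of datasets of size $k+1$ that differ in at most one entry, adjacent or not.

\begin{theorem}[Moments of the Likelihood Ratio]\label{thm:recursion}
If $\cR$ is $(\alpha,\eps_0)$-RDP on $G$ and $k\ge CK\log(2K)$, then
$f_k\le C\kappa k^{1-\gamma}$.
\end{theorem}

This controls the tail of $L$ at order $\gamma$. Post-processing controls it at
order $\alpha$. Interpolating between the two gives the exponent $\sigma$.

\section{Numerical Examples}\label{sec:numerics}

\paragraph{Removal privacy:} For $\Delta=2$ and $1<\lambda<\alpha$,
\[
\sigma=\min\left\{\frac{(\alpha-1)^2}{2\alpha-1},\
\frac{(\alpha-1)(\alpha-\lambda)}{\alpha}\right\},\qquad
K=e^{(2+1/(\alpha-1))\eps_0}.
\]
The rate is therefore $1/n$ exactly when $\alpha\ge2+\sqrt2$ and
$\lambda\le\alpha-\frac{\alpha}{\alpha-1}$. For $\alpha=2$, no order has a rate
better than $n^{-1/3}$, and Theorem~\ref{thm:exact} gives
$\eps_n^*(3/2)\sim\sqrt2\,(e^{\eps_0}-1)\,n^{-1/4}$.

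\paragraph{Record-level privacy:} Some order has rate $1/n$ exactly when
$\alpha\ge1/(1-2^{-1/\Delta})$, which is about $\Delta/\log2$ for large
$\Delta$. Table~\ref{tab:exponents} shows how quickly the exponent falls below
this threshold.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\Delta=1$ & $\Delta=2$ & $\Delta=3$ & $\Delta=10$\\
\midrule
$\alpha=2$ & $1$ & $0$ & $0$ & $0$\\
$\alpha=3$ & $1$ & $2/3$ & $4/15$ & $0.009$\\
$\alpha=4$ & $1$ & $1$ & $9/14$ & $0.041$\\
$\alpha=8$ & $1$ & $1$ & $1$ & $0.322$\\
\bottomrule
\end{tabular}
\caption{The exponent $\theta$ in $\eps_n^*(2)=\Theta(n^{-\theta})$, computed
from \eqref{eq:summary}. Decimals are rounded.}\label{tab:exponents}
\end{table}

\section{Proof of Theorem~\ref{thm:reduction} -- Reduction by Displacement}
\label{sec:reduction}

Consider the following distributions on tuples $(z,y_1,\dots,y_m)$, where
$s\in\{p,p'\}$:
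\[
\Lambda(z,y)=N_{p'}(z)\prod_{j=1}^mq_j(y_j),\qquad
\Pi_s(z,y)=\frac1m\sum_{i=1}^mN_{q_i}(z)\,s(y_i)\prod_{j\ne i}q_j(y_j).
\]
They have the same support, and $\Lambda$ is the law of $(Z,Y)$. Let $h(z,y)$ be
the histogram obtained by adding $y_1,\dots,y_m$ to $z$. Under $\Lambda$, its
law is $\cM(\cD')$.

In the $i$-th term of $\Pi_s$, the message of client $i$ has moved into $z$, and
a message from $s$ has taken its place. So $h$ contains one independent message
from each of $q_1,\dots,q_{n-1},s$. Hence $h$ has law $\cM(\cD)$ under $\Pi_p$
and law $\cM(\cD')$ under $\Pi_{p'}$. The densities with respect to $\Lambda$
are
\[
\frac{\Pi_p}{\Lambda}=\frac1m\sum_iW_iA_i,\qquad
\frac{\Pi_{p'}}{\Lambda}=\frac1m\sum_iW_iB_i.
\]
Under $\Lambda$, their conditional expectations given $h$ are therefore $L$ and
$1$. Jensen's inequality for $F$, applied to their difference, gives
\eqref{eq:red1}. Jensen's inequality for $\phi$, applied to the pair, gives
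\eqref{eq:red2}. \qed

\section{Proof of Theorem~\ref{thm:recursion} -- Moments of the Likelihood Ratio}
\label{sec:recursion}

The function $F$ is even and convex. Since $\rho\ge\gamma$, it satisfies
\begin{equation}\label{eq:F}
\tfrac1\rho\min\{|x|^\rho,|x|^\gamma\}\le F(x)\le\min\{|x|^\rho,|x|^\gamma\},
\qquad F(tx)\le t^\gamma F(x)\quad(0\le t\le1).
\end{equation}
Also $F(2x)\le2^\rho F(x)$, and hence $F(x+y)\le C(F(x)+F(y))$.

We use two classical inequalities for convex functions with this doubling
property \cite[Theorems~15.1 and 21.1]{Bur73}. For independent centered
variables $X_i$, they state that
\[
\E F\Big(\sum_iX_i\Big)\le C\,\E F\Big(\big(\textstyle\sum_iX_i^2\big)^{1/2}\Big),
\qquad
\displaystyle\E F\Big(\sum_iX_i\Big)\le
C\,F\Big(\big(\textstyle\sum_i\E X_i^2\big)^{1/2}\Big)
+C\,\E F\big(\max_i|X_i|\big).
\]
For $\gamma\le2$ we use the first, together with the subadditivity of
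$x\mapsto\min\{x,x^{\gamma/2}\}$. For $\gamma>2$ we use the second. This gives
\begin{equation}\label{eq:rosenthal}
\E F\Big(\sum_iX_i\Big)\le C\sum_i\E F(X_i)
+C\,F\Big(\big(\textstyle\sum_i\E X_i^2\big)^{1/2}\Big),
\quad\text{with the last term omitted if }\gamma\le2.
\end{equation}

\paragraph{One message.} For $x\ge0$ we have
$F(x-1)\le C(x^\gamma-1-\gamma(x-1))$. So Lemma~\ref{lem:chain} gives
$f_0\le C\kappa$. Adding an independent message to the histogram is
post-processing, so $f_k$ is nonincreasing in $k$. The variables $\xi_i=A_i-B_i$
are independent and centered, and they satisfy
\begin{equation}\label{eq:xi}
\E F(\xi_i)\le C\kappa,\qquad
\E|\xi_i|^\gamma\le2K^{\gamma-1},\qquad
\E\xi_i^2\le4(K-1)\ \text{ if }\gamma\ge2.
\end{equation}
For the last bound, $D_2\le D_\gamma\le\log K$ shows that $A_i$ and $B_i$ have
variance at most $K-1$.

\paragraph{The recursion.} Let $m\ge\max\{K,2\}$. Write $W_i=W_i'+W_i''$, where
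$W_i'=W_i\one\{W_i\le2\}$. By the definition of $f_k$,
\begin{equation}\label{eq:W}
\E(W_i'')^\gamma\le C\,\E F(W_i-1)\le Cf_k.
\end{equation}
Condition on $Z$, which fixes the weights and is independent of the $\xi_i$.
Apply \eqref{eq:rosenthal} with \eqref{eq:F} and \eqref{eq:xi}. For the bounded
weights we get
\[
\E\Big[F\Big(\frac1m\sum_iW_i'\xi_i\Big)\Bigm|Z\Big]
\le C\kappa m^{1-\gamma}+C\,\one\{\gamma>2\}\Big(\frac{K-1}{m}\Big)^{\gamma-1}
\le C\kappa m^{1-\gamma}.
\]
Here we used that, for $\gamma>2$, we have $\rho/2=\gamma-1$ and
$(K-1)^{\gamma-1}\le K^{\gamma-1}-1=\kappa$. For the large weights we use
$F(x)\le|x|^\gamma$ and get
\begin{align*}
\E\Big[F\Big(\frac1m\sum_iW_i''\xi_i\Big)\Bigm|Z\Big]
&\le C\Big(\frac Km\Big)^{\gamma-1}\frac1m\sum_i(W_i'')^\gamma
+C\,\one\{\gamma>2\}\Big(\frac Km\cdot\frac1m\sum_i(W_i'')^2\Big)^{\gamma/2}\\
&\le C\Big(\frac Km\Big)^{(\gamma-1)/2}\frac1m\sum_i(W_i'')^\gamma.
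\end{align*}
The last step uses $m\ge K$ and Jensen's inequality. Combining these bounds with
\eqref{eq:red1} and \eqref{eq:W}, we find a constant $C_1$ such that
\begin{equation}\label{eq:rec}
f_{k+m}\le C_1\kappa m^{1-\gamma}+C_1(K/m)^{(\gamma-1)/2}f_k
\qquad(k\ge0,\ m\ge\max\{K,2\}).
\end{equation}

\paragraph{Solving the recursion.} Choose an integer $m_0\in[2K,CK]$ for which
the coefficient of $f_k$ in \eqref{eq:rec} is at most $1/2$. Then
$f_{jm_0}\le2C_1\kappa m_0^{1-\gamma}+2^{-j}f_0$. Take
$j=\lceil(\gamma-1)\log_2K\rceil\ge1$ and $k_0=jm_0$. This gives
$k_0\le CK\log(2K)$ and $f_{k_0}\le C\kappa K^{1-\gamma}$. For $k\ge3k_0$, apply
\eqref{eq:rec} twice more, with $m=\lfloor k/3\rfloor$:
\[
f_k\le f_{k_0+2m}\le C\kappa m^{1-\gamma}+C(K/m)^{\gamma-1}\kappa K^{1-\gamma}
\le C\kappa k^{1-\gamma}.
\]
This is the claimed bound. \qed

\section{Proofs of Theorem~\ref{thm:upper} and Theorem~\ref{thm:exact} -- Upper Bounds}
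\label{sec:upper}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper-proof}
Let $\cD\sim\cD'$. By \eqref{eq:compare},
\[
H_\lambda(\cM(\cD)\|\cM(\cD'))-1=\E\phi(L,1)
\le C\,\E[(L-1)^2;L\le2]+\E[L^\lambda;L>2].
\]
Consider the first term. If $\gamma\le2$, it is at most
$Cf_{n-1}\le C\kappa n^{1-\gamma}\le C\kappa n^{-\sigma}$. If $\gamma>2$, apply
\eqref{eq:red1} to the function $x^2$, with $m=\lfloor(n-1)/2\rfloor$. By
\eqref{eq:xi} and \eqref{eq:W},
\[
\E(L-1)^2\le\frac1{m^2}\sum_i\E W_i^2\,\E\xi_i^2
\le\frac{4(K-1)}{m}(4+Cf_k)\le C\,\frac{K-1}{n},
\]
since $f_k\le C\kappa k^{1-\gamma}\le C$.

For the second term, $\E[L^\gamma;L>2]\le Cf_{n-1}\le C\kappa n^{1-\gamma}$.
This suffices if $\lambda\le\gamma$. Otherwise we use that $d_n,d_n'$ are
adjacent. Post-processing gives $\E L^\alpha-1\le\kappa$, so \eqref{eq:compare}
at order $\alpha$ gives $\E[L^\alpha;L>2]\le C\kappa$. By H\"older's inequality,
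\[
\E[L^\lambda;L>2]\le\E[L^\gamma;L>2]^\tau\,\E[L^\alpha;L>2]^{1-\tau}
\le C\kappa n^{-\sigma}.
\]
Adding the two terms proves the theorem. \qed

\subsection{Proof of the Upper Bounds in Theorem~\ref{thm:exact}}
\label{sec:constants}
Here and in Appendix~\ref{app:one}, constants may depend on $\eps_0$. All $o(1)$
terms are uniform over randomizers and datasets. Put $\nu=1+\sigma$, so that
$\nu<2$ and $\nu\le\gamma$. Let
\[
\bar c=\begin{cases}
c_* & \text{if }\lambda>\gamma,\\
c_+ & \text{if }\lambda\le\gamma\text{ and $G$ is bipartite},\\
c_++c_- & \text{otherwise}.
\end{cases}
\]
We must show that $\limsup_nn^\sigma\cE_n(\lambda)\le\bar c\kappa$.

Call a pair of random variables $(A,B)$ \emph{feasible} if it has the law of
some $(A_i,B_i)$ from Section~\ref{sec:sketch}, with $d_n,d_n'$ adjacent. Then
$A,B>0$ and
\begin{equation}\label{eq:feasible}
\E A=\E B=1,\qquad
\E A^\gamma,\ \E B^\gamma,\ \E A^\alpha B^{1-\alpha}\le1+\kappa,\qquad
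\E\phi(A,B)\le\kappa.
\end{equation}

\begin{lemma}[One Message]\label{lem:one}
For $u,v\in(0,1/2]$, let $g(u,v)$ be the supremum of
$\E\phi(1+u(A-1),1+v(B-1))$ over feasible pairs. Then
\begin{equation}\label{eq:g}
g(u,v)\le C(u+v)^\nu+C(u/v)^\lambda v^\nu,\qquad
\limsup_{v\to0,\ u/v\to1}\frac{g(u,v)}{v^\nu}\le\bar c\kappa.
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:one}.

\begin{lemma}[Weighted Sums]\label{lem:sums}
Let $(A_i,B_i)$, $i\le m$, be independent feasible pairs, and let $w_i>0$ sum to
one. Put $S=\sum_iw_iA_i$, $S'=\sum_iw_iB_i$ and $w_*=\max_iw_i$. Then
\[
\E\phi(S,S')\le(\bar c\kappa+o(1))\sum_iw_i^\nu\qquad\text{as }w_*\to0.
\]
Also $\E\phi(S,S')\le C\sum_iw_i^\nu$ for all weights.
\end{lemma}
\begin{proof}
Convexity gives $\E\phi(S,S')\le\kappa$, and $\sum_iw_i^\nu\ge w_*^\nu$. So the
second claim follows from the first. Fix $\eta\in(0,1)$ and assume
$w_*\le\eta/6$.

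\emph{Step 1: the shifted sums.} Let $S_i=1+\eta+\sum_{j\le i}w_j(A_j-1)$, and
define $S_i'$ in the same way from the $B_j$. Both are at least $\eta$. Put
\[
e_i=\E\phi(S_i,S_i')=\E\psi(S_i,S_i')-(1+\eta),\qquad
u_i=\frac{w_i}{S_{i-1}},\qquad v_i=\frac{w_i}{S_{i-1}'}.
\]
We have $\psi(S_i,S_i')=\psi(S_{i-1},S_{i-1}')\,
\psi(1+u_i(A_i-1),1+v_i(B_i-1))$. Conditioning on the first $i-1$ pairs gives
\[
e_i-e_{i-1}\le\E V_i,\qquad\text{where }V_i=\psi(S_{i-1},S_{i-1}')\,g(u_i,v_i).
\]
Note that $\psi(S_{i-1},S_{i-1}')(u_i/v_i)^\lambda v_i^\nu
=(S_{i-1}')^{1-\nu}w_i^\nu$. So the first bound in \eqref{eq:g} yields
\begin{equation}\label{eq:V}
V_i\le C_\eta w_i^\nu\big(1+\psi(S_{i-1},S_{i-1}')\big).
\end{equation}
Thus $3+e_i\le(3+e_{i-1})(1+C_\eta w_i^\nu)$. Since $e_0=0$ and
$\sum_iw_i^\nu\le w_*^\sigma\to0$, we get $\max_ie_i\to0$.

For independent centered $X_j$ and $1\le\nu\le2$, we have
$\E|\sum_jX_j|^\nu\le2\sum_j\E|X_j|^\nu$ \cite{vBE65}. Hence $S_i$ and $S_i'$
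tend to $1+\eta$ in $L^1$, uniformly in $i$. The same then holds for
$\psi(S_i,S_i')=\phi(S_i,S_i')+\lambda S_i-(\lambda-1)S_i'$.

With probability $1-o(1)$, both $S_{i-1}$ and $S_{i-1}'$ are within $o(1)$ of
$1+\eta$. On this event, the second bound in \eqref{eq:g} gives
$V_i\le(\bar c\kappa+o(1))w_i^\nu$. By \eqref{eq:V} and the $L^1$ convergence,
the complementary event contributes $o(w_i^\nu)$ to $\E V_i$. Summing over $i$,
\begin{equation}\label{eq:shifted}
\E\phi(S+\eta,S'+\eta)=e_m\le(\bar c\kappa+o(1))\sum_iw_i^\nu.
\end{equation}

\emph{Step 2: removing the shift.} Let $\Omega=\{\min\{S,S'\}<1/2\}$. Outside
$\Omega$, formula \eqref{eq:taylor} gives
$\phi(S,S')\le(1+2\eta)^\lambda\phi(S+\eta,S'+\eta)$.

The event $\Omega$ is contained in
$\Omega_i=\{\min\{S-w_iA_i,\,S'-w_iB_i\}<1/2\}$, which is independent of
$(A_i,B_i)$. By convexity,
\[
\E[\phi(S,S');\Omega]\le\sum_iw_i\,\E\phi(A_i,B_i)\Pr[\Omega_i]
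\le\kappa\max_i\Pr[\Omega_i].
\]
By \eqref{eq:feasible}, there is a constant $R$ such that $\E\min\{A,R\}$ and
$\E\min\{B,R\}$ are at least $3/4$ for every feasible pair. After truncation at
$R$, the two sums in $\Omega_i$ have mean at least $\frac34(1-w_*)\ge\frac58$.
Hoeffding's inequality and $\sum_jw_j^2\le w_*$ now give
$\Pr[\Omega_i]\le2e^{-c/w_*}=o(w_*^\nu)$. Combine this with \eqref{eq:shifted},
and then let $\eta\to0$.
\end{proof}

Now apply \eqref{eq:red2} with $k=\lceil\sqrt n\rceil$ and $m=n-1-k$. Let
$\bar N=\frac1m\sum_iN_{q_i}$ and $w_i=N_{q_i}(Z)/(m\bar N(Z))$. By homogeneity,
the right side of \eqref{eq:red2} equals $\bar\E\phi(S,S')$, where $\bar\E$
means that $Z$ is drawn from $\bar N$, still independently of the $Y_i$.

Put $U=m^\sigma\sum_iw_i^\nu$, which is at least $1$ by Jensen's inequality. By
convexity,
\[
\bar\E U=\frac1m\sum_iH_\nu(N_{q_i}\|\bar N)
\le\max_{i,j}H_\nu(N_{q_i}\|N_{q_j}).
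\]
Since $\nu\le\gamma$, we have $x^\nu\le(1+\zeta)^\nu+C_\zeta F(x-1)$ for every
$\zeta>0$ and $x\ge0$. Theorem~\ref{thm:recursion} gives $f_k\to0$, and so
$\bar\E U\to1$. It follows that $\bar\E[U;U>2]\le2\,\bar\E(U-1)\to0$. On
$\{U\le2\}$ we have $w_*^\nu\le2m^{-\sigma}\to0$. Applying Lemma~\ref{lem:sums}
conditionally on $Z$,
\[
m^\sigma\,\bar\E\phi(S,S')\le(\bar c\kappa+o(1))\,\bar\E U+C\,\bar\E[U;U>2]
=\bar c\kappa+o(1).
\]
As $m/n\to1$, this proves the upper bounds. \qed

\section{Proofs of Theorems~\ref{thm:none}, \ref{thm:lower} and \ref{thm:exact} -- Lower Bounds}
\label{sec:lower}

Fix a geodesic $x_0,x_1,\dots,x_\Delta$ in $G$, and let
$\beta=\alpha/(\alpha-1)$. For a parameter $t$ with
\begin{equation}\label{eq:t}
0<t\le1,\qquad\kappa t\le1-e^{-\eps_0},
\end{equation}
put $r_j=\kappa t^{\beta^j}$. On an input at distance $j$ from $x_0$, our
randomizer outputs $1$ with probability $r_j$ and $0$ otherwise.

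This randomizer is $(\alpha,\eps_0)$-RDP on $G$. Indeed, the distances of
adjacent inputs from $x_0$ differ by at most one. Since $r_j\ge r_{j+1}$ and
$r_j^\alpha r_{j+1}^{1-\alpha}=\kappa$, we have
$H_\alpha(\mathrm{Ber}(r_j)\|\mathrm{Ber}(r_{j+1}))\le\kappa+1$. In the other
direction, the likelihood ratio is at most $1/(1-r_0)\le e^{\eps_0}$.

Take $\cD=(x_\Delta,\dots,x_\Delta,x_0)$ and
$\cD'=(x_\Delta,\dots,x_\Delta,x_1)$. The probabilities that some client sends
$1$ are
\[
\pi=1-(1-r_0)(1-r_\Delta)^{n-1}\ge r_0,\qquad
\pi'=1-(1-r_1)(1-r_\Delta)^{n-1}\le r_1+(n-1)r_\Delta.
\]
By \eqref{eq:events}, $\cE_n(\lambda)\ge\phi(\pi,\pi')$. Since
$\beta^\Delta=\gamma/(\gamma-1)$, we have
\begin{equation}\label{eq:ratios}
\frac{r_1}{r_0}=t^{\frac1{\alpha-1}},\qquad
\frac{r_\Delta}{r_0}=t^{\frac1{\gamma-1}},\qquad
\psi(r_0,r_1)=\kappa\,t^{\frac{\alpha-\lambda}{\alpha-1}}.
\end{equation}
If $\Delta\ge2$, then also $r_\Delta/r_1=t^{1/\omega}$, where
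$\omega=(\gamma-1)(\alpha-1)/(\alpha-\gamma)\ge\gamma-1$. For
$\gamma<\lambda<\alpha$ we have $\omega(\alpha-\lambda)/(\alpha-1)=\sigma$.

\subsection{Proof of Theorem~\ref{thm:none}}
Fix $n$ and let $t\to0$. For $\lambda>\alpha$,
\[
1+\cE_n(\lambda)\ge\psi(\pi,\pi')\ge n^{1-\lambda}\psi(r_0,r_1)\to\infty.
\]
Now let $\lambda=\alpha$ and $\Delta\ge2$. Then $\pi\sim r_0$ and
$\pi'\sim r_1$, and both tend to zero. So $\phi(\pi,\pi')\to\kappa$, and
$\eps_n^*(\alpha)\ge\eps_0$. The reverse inequality holds by post-processing.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Let $c_0=\min\{1/\alpha,4^{1-\alpha}\}$. Every positive $t\le c_0/(1+\kappa)$
satisfies \eqref{eq:t}, because
\[
\kappa t\le\tfrac1\alpha\big(1-e^{-(\alpha-1)\eps_0}\big)
\le\tfrac1\alpha\big(1-e^{-\alpha\eps_0}\big)\le1-e^{-\eps_0}.
\]
Such a $t$ also gives $r_1\le r_0/4$.

\emph{Counting the ones.} Write $P=\cM(\cD)$, $Q=\cM(\cD')$ and
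$\LC=\sum(P-Q)^2/(P+Q)$. By \eqref{eq:compare}, $\cE_n(\lambda)\ge c\,\LC$. Let
$X$ be the number of ones minus its mean under $Q$. By the Cauchy--Schwarz
inequality,
\[
(r_0-r_1)^2=\Big(\sum(P-Q)X\Big)^2\le\LC\cdot\sum(P+Q)X^2
\le\LC\cdot(3r_0+2nr_\Delta).
\]
For $K\le\ell\le n$, take $t=c_0\ell^{1-\gamma}\le c_0/(1+\kappa)$. Then
$r_\Delta\le r_0/\ell$ by \eqref{eq:ratios}, and therefore
\begin{equation}\label{eq:LC}
\LC\ge\frac{r_0\ell}{20n}=\frac{c_0\kappa\ell^{2-\gamma}}{20n}.
\end{equation}
The choice $\ell=K$ gives the first term of \eqref{eq:lower}, since
$\kappa K^{2-\gamma}=K(1-K^{1-\gamma})\ge\min\{1,\gamma-1\}(K-1)$. The choice
$\ell=n$ gives the second term when $\lambda\le\gamma$.

\emph{Orders $\gamma<\lambda<\alpha$.} Take
$t=c_0n^{-\omega}\le c_0/(1+\kappa)$. Then $nr_\Delta\le r_1$, so
$\pi'\le2r_1\le\pi/2$. By \eqref{eq:compare} and \eqref{eq:ratios},
$\cE_n(\lambda)\ge c\,\psi(r_0,r_1)\ge c\kappa n^{-\sigma}$. This proves
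\eqref{eq:lower}.

\emph{Small crowds.} For \eqref{eq:small} we may assume
$\kappa\ge2^{\alpha-1}$, since otherwise $\eps_0\le C$. Choose $t\le1/\kappa$ so
that $r_0=1-e^{-\eps_0}$. By \eqref{eq:ratios}, $r_\Delta\le r_1\le1/2$ and
$r_\Delta\le\kappa^{-1/(\gamma-1)}\le C/K$. The event that all messages are $0$
shows that
\[
H_\lambda(Q\|P)\ge(1-r_\Delta)^{n-1}(1-r_1)^\lambda(1-r_0)^{1-\lambda}
\ge e^{-Cn/K}\,2^{-\lambda}e^{(\lambda-1)\eps_0}.
\]
Taking logarithms gives \eqref{eq:small}. \qed

\subsection{Proof of the Lower Bounds in Theorem~\ref{thm:exact}}
\label{sec:lower-exact}
In each case $t\to0$ as $n\to\infty$, so \eqref{eq:t} holds for large $n$.

If $\lambda>\gamma$, fix $b>0$ and take $t=(bn)^{-\omega}$. Then
$nr_\Delta=r_1/b$, so $\pi\sim r_0$ and $\pi'\sim(1+1/b)r_1$. Since
$\pi/\pi'\to\infty$,
\[
\phi(\pi,\pi')\sim(1+1/b)^{1-\lambda}\psi(r_0,r_1)
=\kappa n^{-\sigma}\,\frac{b^{\lambda-1-\sigma}}{(1+b)^{\lambda-1}}.
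\]
If $\lambda\le\gamma$, fix $a>0$ and take $t=(an)^{1-\gamma}$. Then
$nr_\Delta=r_0/a$, so $\pi\sim(1+a)r_0/a$ and $\pi'\sim r_0/a$. Hence
\begin{equation}\label{eq:cplus}
\phi(\pi,\pi')\sim\frac{r_0}{a}\,\phi(1+a,1)
=\kappa n^{-\sigma}\,\frac{\phi(1+a,1)}{a^\gamma}.
\end{equation}
Optimizing over $b$ and $a$ gives $c_*\kappa$ and $c_+\kappa$.

Finally, let $G$ be complete, so that $\gamma=\alpha$, and let $z_0,z_1,z_2$ be
distinct vertices. Fix $a_1,a_2>0$ and $0<\kappa'<\kappa$, and put
$t_j=(a_jn)^{1-\alpha}$. For $j=1,2$, the randomizer outputs $j$ with
probability $\kappa't_j$ on input $z_j$, and with probability $\kappa't_j^\beta$
on every other input. Otherwise it outputs $0$.

In each sum $H_\alpha(p_d\|p_{d'})$, one nonzero symbol contributes at most
$\kappa'$, the other contributes $o(1)$, and the symbol $0$ contributes
$1+o(1)$. So the randomizer is $(\alpha,\eps_0)$-RDP for large $n$. Take
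$\cD=(z_0,\dots,z_0,z_1)$ and $\cD'=(z_0,\dots,z_0,z_2)$. Apply
\eqref{eq:events} to the disjoint events ``$1$ appears and $2$ does not'' and
``$2$ appears and $1$ does not''. The computation in \eqref{eq:cplus} gives
\[
\liminf_nn^\sigma\cE_n(\lambda)\ge\kappa'
\left(\frac{\phi(1+a_1,1)}{a_1^\gamma}+\frac{\phi(1,1+a_2)}{a_2^\gamma}\right).
\]
Optimize over $a_1,a_2$ and let $\kappa'\to\kappa$. \qed

\section{Conclusion}

We determined how far the pure LDP hypothesis in \cite{GDD21} can be relaxed to
local RDP at a single order. In the usual local model, the rate $1/n$ survives
at orders $\lambda\le\alpha$ exactly when $\alpha\ge2$. For any other connected
adjacency of finite diameter, the local order is not amplified in the worst
case, and lower orders are amplified at the rates in \eqref{eq:summary}.

We did not compute the leading constant when the rate is $1/n$. For
$\lambda\le\gamma<2$ and graphs that are neither bipartite nor complete, we
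determined it only within a factor of two. It would also be useful to know the
worst case when an entire local RDP curve is prescribed and $\lambda$ grows with
$n$.

\appendix

\section{Proofs of Corollary~\ref{cor:resources} and Proposition~\ref{prop:pure}}
\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:resources}]
For the first part, Theorem~\ref{thm:upper} shows that
$C(K\log K+\kappa^{1/\sigma})$ clients suffice. Conversely, suppose that
$\eps_n^*(\lambda)\le1$ and $\eps_0$ is large. Then \eqref{eq:small} gives
$n\ge cK\log K\ge K$, and \eqref{eq:lower} then gives $n\ge c\kappa^{1/\sigma}$.

For the second part, let $\theta=\min\{1,\gamma-1\}$, and let constants depend
also on $\eps_0,\eps,\delta$. By Theorem~\ref{thm:upper} and adaptive
composition \cite[Proposition~1]{Mir17}, $T$ rounds have
$D_\gamma\le CTn^{-\theta}$. For $T\le cn^\theta$, Pinsker's inequality bounds
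the total variation distance by $\delta$.

Conversely, \eqref{eq:LC} gives one round with $\LC\ge cn^{-\theta}$. For this
round $\sum\sqrt{PQ}\le1-\LC/4$. After $T$ independent repetitions,
\[
\sum\min\{P^{\otimes T},Q^{\otimes T}\}\le\Big(\sum\sqrt{PQ}\Big)^T
\le e^{-cTn^{-\theta}}.
\]
Under $(\eps,\delta)$-DP the left side is at least $e^{-\eps}(1-\delta)$. Hence
$T\le Cn^\theta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pure}]
Let $a=e^{\eps_0}$, and define three distributions by
\[
p_\bot=\frac{(1,\,1,\,a-1)}{a+1},\qquad
\frac{p}{p_\bot}=\Big(a,\frac1a,\frac1a\Big),\qquad
\frac{q}{p_\bot}=\Big(\frac1a,a,\frac1a\Big).
\]
The first $n-1$ clients use $q$. The last uses $p$ in $\cD$ and $p_\bot$ in
$\cD'$. With respect to the histogram of $n$ independent draws $Y_i\sim q$, the
two outputs have densities $\bar A=\frac1n\sum_ip(Y_i)/q(Y_i)$ and
$\bar B=\frac1n\sum_ip_\bot(Y_i)/q(Y_i)$. So $H_\lambda-1=\E\phi(\bar A,\bar B)$.

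By \eqref{eq:taylor}, $\phi(\bar A,\bar B)$ equals
$\binom\lambda2(\bar A-\bar B)^2$ times a bounded factor that tends to $1$ in
probability. The variables $n(\bar A-\bar B)^2$ have bounded second moments, and
their mean is
\[
\sum_y\frac{(p(y)-p_\bot(y))^2}{q(y)}
=\frac{(a-1)^2}{a+1}\Big(a+\frac1{a^3}+\frac{a-1}{a}\Big)
=(a-1)^2\Big(1-\frac{a-1}{a^3}\Big).
\]
This gives the limit. Finally, $(a-1)/a^3\le4/27$, with equality at $a=3/2$.
\end{proof}

\section{Omitted Details from Section~\ref{sec:upper}}\label{app:one}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
Write $x=1+u(A-1)$ and $y=1+v(B-1)$, so that $x\ge1-u$ and $y\ge1-v$. Let
$\Omega_R=\{A+B>R\}$, and write $o_R(1)$ for a quantity that tends to zero as
$R\to\infty$, uniformly over feasible pairs.

We have $\Pr[\Omega_R]\le2/R$. By H\"older's inequality and \eqref{eq:feasible},
$\E[A;\Omega_R^c]$ and $\E[B;\Omega_R^c]$ are both $1-o_R(1)$. By Jensen's
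inequality, each of $A^\gamma$, $B^\gamma$ and $A^\alpha B^{1-\alpha}$ then has
integral at least $1-o_R(1)$ over $\Omega_R^c$. Subtracting from
\eqref{eq:feasible},
\begin{equation}\label{eq:budget}
\E[A^\gamma;\Omega_R],\quad\E[B^\gamma;\Omega_R],\quad
\E[A^\alpha B^{1-\alpha};\Omega_R]\ \le\ \kappa+o_R(1).
\end{equation}

\emph{The case $\lambda\le\gamma$.} Here $\nu=\gamma<2$. By homogeneity and the
definition of $c_\pm$, we have $\phi(x,y)\le c_+y^{1-\gamma}(x-y)^\gamma$ for
$x\ge y$, and $\phi(x,y)\le c_-x^{1-\gamma}(y-x)^\gamma$ for $x\le y$. Since
$x-y\le uA+v$ and $y-x\le vB+u$,
\begin{equation}\label{eq:point1}
\phi(x,y)\le(1-\max\{u,v\})^{1-\gamma}
\big[c_+(uA+v)^\gamma+c_-(vB+u)^\gamma\big].
\end{equation}
Taking expectations gives the first bound in \eqref{eq:g}.

Now fix $R$, and let $v\to0$ and $u/v\to1$. Outside $\Omega_R$ we have
$\phi(x,y)\le C_Rv^2=o(v^\gamma)$. On $\Omega_R$ we use \eqref{eq:point1} and
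Minkowski's inequality. This gives
\[
v^{-\gamma}\,\E\phi(x,y)\le
c_+\E[A^\gamma;\Omega_R]+c_-\E[B^\gamma;\Omega_R]+o_R(1)+o(1).
\]
By \eqref{eq:budget}, letting $R\to\infty$ gives the bound $(c_++c_-)\kappa$.

Suppose that $G$ is bipartite. The distances from $d_i$ to $d_n$ and to $d_n'$
have different parities, so one of them is at most $\Delta-1$. If $\Delta=1$, the
corresponding variable, $A$ or $B$, is identically $1$. If $\Delta\ge2$, it has
a bounded moment of order $\gamma_{\Delta-1}>\gamma$ by Lemma~\ref{lem:chain}.
In both cases its term in the last display is $o_R(1)$. The bound therefore
improves to $\max\{c_+,c_-\}\kappa=c_+\kappa$.

\emph{The case $\gamma<\lambda<\alpha$.} Put $\mu=\min\{\gamma,2\}$, so that
$\mu>\nu$. Fix $\eta\in(0,1/2]$. We claim that
\begin{equation}\label{eq:point2}
\phi(x,y)\le C_\eta\big(|x-1|^\mu+|y-1|^\mu\big)
+(1+\eta)^\lambda(uA)^\lambda y^{1-\lambda}\,\one\{uA>1/\eta\}.
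\end{equation}
If $uA\le1/\eta$, then $x\le1+1/\eta$ and $y\ge1/2$. So \eqref{eq:compare} gives
$\phi(x,y)\le C_\eta|x-y|^\mu$. If $uA>1/\eta$, then $2\le x\le(1+\eta)uA$. In
this case use $\phi(x,y)\le\psi(x,y)+(\lambda-1)y$ and
$y\le2|x-1|^\mu+|y-1|^\mu$. This proves \eqref{eq:point2}.

The first term in \eqref{eq:point2} has expectation at most $C_\eta(u+v)^\mu$.
For the second, $y\ge(1-v)(1+vB)$ and the definition of $c_*$ give
$y^{1-\lambda}\le(1-v)^{1-\lambda}c_*(vB)^{\nu-\lambda}$. With $R=1/(\eta u)$,
we obtain
\[
\E\phi(x,y)\le C_\eta(u+v)^\mu+(1+\eta)^\lambda(1-v)^{1-\lambda}c_*
\Big(\frac uv\Big)^\lambda v^\nu\;\E[A^\lambda B^{\nu-\lambda};\Omega_R].
\]
Since $\lambda=\tau\gamma+(1-\tau)\alpha$ and $\lambda-\nu=(1-\tau)(\alpha-1)$,
\[
A^\lambda B^{\nu-\lambda}=(A^\gamma)^\tau\,(A^\alpha B^{1-\alpha})^{1-\tau}.
\]
By H\"older's inequality and \eqref{eq:feasible}, the last expectation is at
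most $1+\kappa$. Taking $\eta=1/2$ gives the first bound in \eqref{eq:g}. By
H\"older's inequality and \eqref{eq:budget}, the same expectation is at most
$\kappa+o(1)$ as $u\to0$. So the $\limsup$ in \eqref{eq:g} is at most
$(1+\eta)^\lambda c_*\kappa$, and we let $\eta\to0$.
\end{proof}

\end{document}
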